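# Quantum Relaxations of Stable Set Polytopes Have Nonclassical Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every facet of the theta body of a graph is given by a nonnegativity or a clique inequality, and Fujie and Tamura extended this to bidirected graphs. The sets of two-party quantum correlations are convex relaxations of a face of a stable set polytope, and they lie inside the theta body. We show that their facets behave very differently. From any finite system of constraints on 0-1 variables we construct a Bell scenario and an inequality valid for all its commuting operator correlations. In each of the classical, finite-dimensional, approximately finite-dimensional and commuting operator models, the inequality defines a facet if the system is feasible in that model, and is never tight otherwise. Hence, in suitable large scenarios, the quantum set has a facet containing no classical point, and its closure has a facet containing no finite-dimensional point. Moreover, when the scenario is part of the input, it is undecidable whether a valid inequality defines a facet of the quantum set.

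## 1 Introduction

Two parties, Alice and Bob, receive questions $x,y$ and return answers $a,b$ without communicating. Optimizing their performance is a problem of the form

$$\text{Minimize } \sum_{x,y,a,b} w_{xyab}\,P(a,b|x,y)\quad\text{subject to } P\in\mathcal C,$$

where $\mathcal C$ is the set of conditional distributions available to them. For classical parties, $\mathcal C$ is a face of the stable set polytope $\mathrm{STAB}(G)$ of a certain graph. For parties sharing a quantum state, it is a convex set between this face and the corresponding face of the theta body $\mathrm{TH}(G)$ [1, 5].

Two facts about theta bodies are the starting point of this paper.

(a) Every facet of $\mathrm{TH}(G)$ comes from a nonnegativity or a clique inequality [10].

(b) $\mathrm{TH}(G)$ contains no fractional vertex of the clique relaxation [7, Theorem 4.11].

Fujie and Tamura [7] proved both for bidirected graphs. They traced (a) to a general cause: a convex quadratic function vanishing on a facet has rank at most one.

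The analogue of (b) for quantum correlations is easy (Proposition 3.3). There is also evidence for an analogue of (a).

- Escolà-Farràs, Calsamiglia and Winter [6] proved that nontrivial correlation (XOR) inequalities never define facets of the quantum set.
- Ramanathan [17] adapted the proof of (a) to show that the theta relaxation violates every nontrivial two-party classical facet.
- Flat quantum faces of lower dimension are known [9]. In the smallest scenario, all of them meet the classical polytope [13].

With three or more parties, the quantum set does have nontrivial facets which it shares with the classical polytope [2]. We know of no earlier example of a two-party quantum facet without a classical point.

In this paper we show that the quantum feasibility of an arbitrary 0-1 constraint system can be encoded in a single facet. Thus the known separations between models of correlations [11, 14, 19] can each be made to occur along an entire facet. In particular, Slofstra [19] proved that the set of finite-dimensional correlations is not closed. We show that its missing limit points can have positive surface measure on the boundary.

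The usual encoding of a constraint system forces many probabilities to vanish, so it yields a face of large codimension. We instead design a consistency test in which four units of error are unavoidable but may be placed anywhere. This freedom gives codimension one. The main difficulty is to prove that entanglement cannot reduce the expected error by any positive amount.

Section 2 contains definitions and two lemmas on measurements. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Correlations and the Stable Set Polytope

A *scenario* consists of finite question sets $X,Y$ and a finite answer set for each question. A *strategy* consists of a von Neumann algebra $\mathcal M$ on a Hilbert space $\mathcal H$, a unit vector $\psi$, and projective measurements $E_x=(E_x^a)$ in $\mathcal M$ and $Q_y=(Q_y^b)$ in the commutant $\mathcal M'$. Its *correlation* is
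$$P(a,b|x,y)=\langle\psi,E_x^aQ_y^b\psi\rangle .$$
We use the following convex sets.

- $\mathcal C_{\rm loc}$ is the convex hull of the deterministic correlations, those with $\mathcal H=\mathbb C$.
- $\mathcal C_{\rm q}$ consists of those with $\mathcal H=\mathcal H_1\otimes\mathcal H_2$ finite-dimensional and $\mathcal M=B(\mathcal H_1)\otimes I$.
- $\mathcal C_{\rm qa}$ is the closure of $\mathcal C_{\rm q}$.
- $\mathcal C_{\rm qc}$ consists of the correlations of all strategies.
- $\mathcal C_{\rm ns}$ consists of all conditional distributions in which each party's marginal is independent of the other's question.

These sets increase in the order listed and have the same affine hull [16]. As in [7], a valid inequality *defines a facet* of a convex set if the points attaining equality have dimension one less than the set.

Let $G$ have vertices $(x,y,a,b)$, two being adjacent if they give different answers to the same question of one party. Consider the clique equations $\sum_{a,b}P(a,b|x,y)=1$. They cut out $\mathcal C_{\rm loc}$ from $\mathrm{STAB}(G)$, a superset of $\mathcal C_{\rm qc}$ from $\mathrm{TH}(G)$, and $\mathcal C_{\rm ns}$ from the clique relaxation [1, 5].

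### 2.2 Constraint Systems

A *constraint system* $\Sigma$ has finitely many 0-1 variables and a finite nonempty list of constraints. A constraint is a nonempty set of allowed assignments to some of the variables. Every variable is assumed to occur in a constraint. For example, the constraints may be the edge inequalities of a bidirected graph together with some clique equations.

In the scenario of $\Sigma$, each party is asked a constraint and answers with an assignment allowed by it. A correlation is *perfect* if, for every pair of questions, the answers agree on their common variables with probability one. We call $\Sigma$ *$t$-feasible* if $\mathcal C_t$ contains a perfect correlation. Thus loc-feasibility is ordinary 0-1 feasibility.

**Theorem 2.1**

(a) ([14]) *Some system is* q-*feasible but not* loc-*feasible.*

(b) ([19], in the form given in [12]) *Some system is* qa-*feasible but not* q-*feasible. Both* q-*feasibility and* qa-*feasibility are undecidable.*

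(c) ([11]; see [15] for constraint systems) *Some system is* qc-*feasible but not* qa-*feasible.* ■

Theorem 2.1 is used only for Corollary 3.2.

### 2.3 Measurements

A *measurement* is a finite family of positive operators with sum $I$. It is Alice's if it lies in $\mathcal M$, and Bob's if it lies in $\mathcal M'$. A measurement $E$ of Alice and a measurement $Q$ of Bob have jointly distributed outcomes, and we write $\Pr[E\ne Q]$ for the probability that these differ.

Giving each party finite-dimensional auxiliary registers makes finitely many measurements projective, without changing these distributions. We call this *dilation*. Conversely, a measurement on the enlarged space compresses to a measurement of the same party on the original space.

For projective measurements, $\Pr[E\ne Q]=\frac12\sum_b\|(E^b-Q^b)\psi\|^2$. Hence, in general,
$$\Pr[E\ne Q']^{1/2}\le\Pr[E\ne Q]^{1/2}+\Pr[E'\ne Q]^{1/2}+\Pr[E'\ne Q']^{1/2}.\tag{1}$$

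The next lemma is a form of the bound of Barnum and Knill [3] for the pretty good measurement.

**Lemma 2.2** *For each measurement $E$ of Alice, Bob has a measurement $\widehat E$ with the same outcome set such that*
$$\Pr[\varphi(E)\ne\varphi(\widehat E)]\le2\Pr[\varphi(E)\ne Q]$$
*for every function $\varphi$ of the outcome and every measurement $Q$ of Bob.*

**Proof :** Let $p\in\mathcal M$ and $p'\in\mathcal M'$ project onto the closures of $\mathcal M'\psi$ and $\mathcal M\psi$. Compression to $pp'\mathcal H$ preserves joint distributions. It yields an algebra and its commutant, for both of which $\psi$ is cyclic. The compressed commutant is isomorphic to $p'\mathcal M'p'$, so its measurements lift to $\mathcal M'$. We may therefore assume that $\psi$ is cyclic and separating.

Let $J$ and $\Delta$ be the modular conjugation and the modular operator, so that $J\mathcal MJ=\mathcal M'$ [20]. On self-adjoint elements of $\mathcal M$, define
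$$(S,T)=\langle\psi,SJTJ\psi\rangle=\langle S\psi,\Delta^{1/2}T\psi\rangle .$$
This form is real, symmetric and positive semidefinite, and it is nonnegative when $S,T\succeq0$.

Put $\widehat E=JEJ$. Let $S_b$ be the operators of $\varphi(E)$, and let $T_b=JQ^bJ$. Then $\sum_b(T_b,T_b)\le(I,I)=1$. So $\sum_b(S_b-T_b,S_b-T_b)\ge0$ gives $\sum_b(S_b,S_b)\ge2\sum_b(S_b,T_b)-1$, which is the assertion. ■

**Lemma 2.3** *Let $E_1,\dots,E_N$ be projective measurements of one party. Let $F=(F_1,\dots,F_N)$ be a single measurement of the other party, whose outcomes are $N$-tuples. Put $f=\sum_i\Pr[E_i\ne F_i]$.*

(a) *If the $E_i$ are performed successively in any order, the resulting tuple differs from $F$ with probability at most $N^2f$.*

(b) *If $K_{\boldsymbol a}$ and $K'_{\boldsymbol a}$ are the products of the $E_i^{a_i}$ in two fixed orders, then $\sum_{\boldsymbol a}\|(K_{\boldsymbol a}-K'_{\boldsymbol a})\psi\|^2\le8N^2f$.*

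**Proof :** Dilate $F$. Put $\psi_{\boldsymbol a}=F^{\boldsymbol a}\psi$ and $\delta_{\boldsymbol a}=\sum_i\|(I-E_i^{a_i})\psi_{\boldsymbol a}\|$. Then $\sum_{\boldsymbol a}\delta_{\boldsymbol a}^2\le Nf$. Number the measurements in the order performed. Telescoping gives
$$\|(K_{\boldsymbol a}-I)\psi_{\boldsymbol a}\|\le\delta_{\boldsymbol a},\qquad \|(I-E_i^{a_i})E_{i-1}^{a_{i-1}}\cdots E_1^{a_1}\psi_{\boldsymbol a}\|\le\delta_{\boldsymbol a}.$$
Summing the squares of the second expression over $\boldsymbol a$ and the first wrong position $i$ proves (a). Next,
$$\sum_{\boldsymbol a}\|K_{\boldsymbol a}\psi-\psi_{\boldsymbol a}\|^2=\sum_{\boldsymbol a}\|K_{\boldsymbol a}(I-F^{\boldsymbol a})\psi\|^2+\sum_{\boldsymbol a}\|(K_{\boldsymbol a}-I)\psi_{\boldsymbol a}\|^2\le2N^2f .$$
The same holds for $K'$, and (b) follows. ■

## 3 Results

**Theorem 3.1** *From a constraint system $\Sigma$ one can compute a scenario, in which each of Bob's questions has five answers, and a linear function $L$ with coefficients in $\{0,1,2,3,4\}$, such that the following hold for every $t\in\{\mathrm{loc},\mathrm q,\mathrm{qa},\mathrm{qc}\}$.*

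(i) *The inequality $L(P)\ge4$ is valid for $\mathcal C_t$, whereas $L$ has minimum $0$ on $\mathcal C_{\rm ns}$.*

(ii) *If $\Sigma$ is not $t$-feasible, then $L(P)>4$ for all $P\in\mathcal C_t$.*

(iii) *If $\Sigma$ is $t$-feasible, then $L(P)\ge4$ defines a facet of $\mathcal C_t$.*

By (i), these facets do not come from nonnegativity or clique inequalities. Parts (i) and (ii) are proved in Section 4.3, and (iii) in Section 4.4. Combining the theorem with Theorem 2.1 gives the following.

**Corollary 3.2**

(a) *In some scenario, $\mathcal C_{\rm q}$ has a facet disjoint from $\mathcal C_{\rm loc}$.*

(b) *In some scenario, $\mathcal C_{\rm qa}$ has a facet disjoint from $\mathcal C_{\rm q}$. In particular, $\mathcal C_{\rm qa}\setminus\mathcal C_{\rm q}$ has positive surface measure in the relative boundary of $\mathcal C_{\rm qa}$.*

(c) *In some scenario, $\mathcal C_{\rm qc}$ has a facet disjoint from $\mathcal C_{\rm qa}$.*

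(d) *Given a scenario and an integer inequality known to be valid for $\mathcal C_{\rm qc}$, it is undecidable whether it defines a facet of $\mathcal C_{\rm q}$. The same is true for $\mathcal C_{\rm qa}$.* ■

The dimension in (b) is the largest possible, because a convex set contains the relative interior of its closure. In the special case where $\Sigma$ has a 0-1 solution, the inequality is a classical facet without quantum violation, the situation considered by Gill [8].

For comparison, we record that vertices behave as they do for theta bodies. The elementary argument parallels [7, Theorem 4.11].

**Proposition 3.3** *Let $t\in\{\mathrm{qa},\mathrm{qc}\}$ and $P\in\mathcal C_t$. If the supporting hyperplanes at $P$ have no other common point in the affine hull of $\mathcal C_t$, then $P$ is deterministic.*

**Proof :** Choose strategies, finite-dimensional if $t=\mathrm{qa}$, with states $\psi_j$ and correlations tending to $P$. Write a valid inequality tight at $P$ as $\Lambda\ge0$. Validity for every state makes the operator of $\Lambda$ positive semidefinite, so its image of $\psi_j$ tends to zero. On the affine hull, such $\Lambda$ span all affine functions vanishing at $P$. Hence $\|(E_x^a-P(a|x)I)\psi_j\|\to0$, which forces $P(a|x)\in\{0,1\}$. The same applies to Bob. ■

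## 4 Proofs

Let $\mathbb F=\mathbb Z/5\mathbb Z$ and $\omega=e^{2\pi i/5}$. For $u\in\mathbb F$, let $[u]\in\{0,\dots,4\}$ be its representative. For a vector $e$ over $\mathbb F$, put $|e|=\sum_y[e_y]$. Vectors and matrices are extended by zeros when necessary.

The constants in $O(\cdot)$ can be computed from $\Sigma$. They depend neither on the strategy nor on the block length $n$ introduced below.

### 4.1 Construction of the Inequality

**Gadgets.** Take twenty disjoint copies of $\Sigma$, arranged in five *groups* of four. All variables will range over $\mathbb F$. A *gadget* $c$ has a set $T_c$ of variables and a nonempty relation $R_c\subseteq\mathbb F^{T_c}$. There are two kinds.

- For each constraint of each copy, $T_c$ consists of its variables and a new variable, its *switch*. The relation says that the switch is nonzero or the constraint is satisfied.
- For each group there is a *guard*. Here $T_c$ consists of all switches of the group. The relation says that all switches of at least one of the four copies are zero.

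Fix one gadget $c_0$, and introduce a variable $w_c$ for each $c\ne c_0$. These variables and the switches are the *control variables*. Let $S_c$ be the union of $T_c$ and all control variables. For an assignment $z$, define the *charges*
$$q_c(z)=z_{w_c}\quad(c\ne c_0),\qquad q_{c_0}(z)=-1-\sum_{c\ne c_0}z_{w_c}.$$
They sum to $-1$ in $\mathbb F$, so
$$\sum_c[q_c(z)]\ge4.\tag{2}$$

**Questions.** Give each variable $v$ seven coordinates, called its *shares*. Let $I_c$ be the set of shares of the variables in $S_c$.

For each gadget take a new set $X_c$ of *tests*, of size $N=N_c\ge1003$ with $N\equiv3\pmod5$. Assign at most two elements of $I_c$ to each test, so that:

- any two elements of $I_c$ are assigned together to some test;
- each share of $v\in S_c$ is assigned to at least 1000 tests, and their number is congruent modulo 5 to the coefficient of $z_v$ in $q_c$.

To achieve this, start with one test for each pair, and then add tests with one share or none.

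For every three-element set $D\subseteq X_c$, create a block of $n$ new *private* coordinates, assigned to all tests in $X_c\setminus D$. Let $Y_x$ be the set of coordinates assigned to the test $x$, and put $Y^c=\bigcup_{x\in X_c}Y_x$. Each coordinate in $Y^c$ lies in at least 1000 tests of $c$, but not in all of them. Any two coordinates in $Y^c$ lie in a common test of $c$.

Alice's question set $X$ is the set of all tests, and Bob's question set $Y$ is the set of all coordinates. Let $s_v,\mathbf 1_x\in\mathbb F^Y$ be the incidence vectors of the shares of $v$ and of $Y_x$. For $\beta\in\mathbb F^Y$, put $z_v(\beta)=s_v\cdot\beta$. The congruences above give
$$\sum_{x\in X_c}\mathbf 1_x\cdot\beta=q_c(z(\beta))-q_c(0).\tag{3}$$

**Answers.** Bob's answers are the elements of $\mathbb F$. Alice's answers are codewords, defined with the following matrices.

**Lemma 4.1** *Fix a gadget $c$. Put $\rho=\lfloor n/(2N)\rfloor$ and $d=\lceil n^{2/3}\rceil$. For large $n$ there are $U_x\in\mathbb F^{T_c\times Y_x}$ and $H_x\in\mathbb F^{\rho\times Y_x}$ $(x\in X_c)$ with the following properties.*

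(a) *$\sum_xU_x\beta=z(\beta)|_{T_c}$ for all $\beta$.*

(b) *Every vector in $\mathbb F^{T_c}$ is a column of every $U_x$.*

(c) *Every nonzero $a\in\mathbb F^{Y_x}$ with $H_xa=0$ has at least $d$ nonzero entries.*

(d) *Let $Z\subseteq X_c$ with $|Z|\le2$. Suppose that*
$$\sum_{x\in X_c\setminus Z}(t_x\mathbf 1_x+\theta_xU_x+u_xH_x)$$
*has at most two nonzero entries among the private coordinates of $c$ outside $\bigcup_{x\in Z}Y_x$. Then all $u_x$ are zero, and $(t_x,\theta_x)$ does not depend on $x$.*

**Proof :** Choose the $H_x$ uniformly at random, and the $U_x$ uniformly subject to (a). Then (b) holds with probability tending to one. For each $x$, (c) fails with probability at most $(5|Y^c|)^d5^{-\rho}$, which tends to zero.

For (d), first fix coefficients such that some $u_x\ne0$ or some $\theta_x\ne\theta_{x'}$. Choose a triple $D\supseteq Z$ avoiding these one or two tests. On the block of $D$, the displayed sum is a uniform vector in $\mathbb F^n$. It has at most two nonzero entries with probability $O(n^25^{-n})$. There are only $O(5^{n/2})$ choices of $Z$ and of the coefficients. So, with probability tending to one, none of these choices satisfies the hypothesis of (d).

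In the remaining case all $u_x$ vanish and all $\theta_x$ are equal. By (a), every entry of the sum on the block of $D\supseteq Z$ equals $\sum_{x\notin D}t_x$. This must be zero for each such $D$. Exchanging one element of $D\setminus Z$ shows that all $t_x$ are equal. ■

Choose one test $x$ in each gadget $c$, and put $R_x=R_c$ and $\tau_x=-q_c(0)$ for it. For the other tests put $R_x=\{0\}$ and $\tau_x=0$. Alice's answer set is
$$\mathcal A_x=\{a\in\mathbb F^{Y_x}\mid H_xa=0,\ \ \mathbf 1_x\cdot a=\tau_x,\ \ U_xa\in R_x\}.$$
We call $U_xa$ the *label* of $a$. The function in Theorem 3.1 is
$$L=\sum_cL_c,\qquad L_c(P)=\sum_{x\in X_c}\sum_{y\in Y_x}\sum_{a,b}[b-a_y]\,P(a,b|x,y).$$
The cost $[b-a_y]$ is the one used in the chained inequalities of [4].

Given $\beta$ and answers $a_x\in\mathcal A_x$ with labels $\ell_x$, define the *errors* $e_x=\beta|_{Y_x}-a_x$. By (3) and Lemma 4.1(a),
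$$\sum_{x\in X_c}\mathbf 1_x\cdot e_x=q_c(z(\beta)),\qquad\sum_{x\in X_c}(\ell_x+U_xe_x)=z(\beta)|_{T_c}.\tag{4}$$
These are the only restrictions on labels and errors.

**Lemma 4.2** *Suppose that $\beta|_{I_c}$, labels $\ell_x\in R_x$ and vectors $e_x\in\mathbb F^{Y_x}$ $(x\in X_c)$ satisfy* (4). *Then $\beta$ extends to $Y^c$ so that each $\beta|_{Y_x}-e_x$ lies in $\mathcal A_x$ and has label $\ell_x$.*

**Proof :** The requirements form a linear system in the private coordinates. By Lemma 4.1(d) with $Z=\emptyset$, every dependence among its rows has the form $\sum_x(t\mathbf 1_x+\theta U_x)$. The corresponding consistency conditions are (4). ■

Let $W_x\subseteq\mathbb F^Y$ be spanned by $\mathbf 1_x$ and the rows of $U_x$ and $H_x$. Applying Lemma 4.1(d) with $Z=\emptyset$ in each gadget also gives the following.

(W) *The spanning vectors of any three distinct spaces $W_x$ are linearly independent, and no $W_x$ contains a unit vector.*

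In particular, $\mathcal A_x$ is a nonempty union of cosets of the annihilator of $W_x$ in $\mathbb F^{Y_x}$.

### 4.2 A Lower Bound for One Gadget

Fix a strategy and a gadget $c$, and put $m=|Y^c|$. Note that $m/d^2=O(n^{-1/3})$. Throughout this subsection, tests belong to $X_c$.

The first lemma says that if Bob can predict single coordinates, then he can predict all of Alice's answers jointly with a much smaller error. The double use of the code distance follows an idea of de la Salle [18], who worked with tracial states.

**Lemma 4.3** *Suppose that for each $x$ Alice has a measurement refining $E_x$, with outcomes $(a,g)\in\mathcal A_x\times\mathbb F^{Y_x}$, where $a$ and $g$ differ in at most $|I_c|+5$ places. Let $\varepsilon_{xy}=\Pr[g_y\ne Q_y]$ for this measurement, and let $\varepsilon=\sum_x\sum_{y\in Y_x}\varepsilon_{xy}$. For large $n$, Bob has a measurement $F$ with outcomes in $\prod_x\mathcal A_x$ such that*
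$$\sum_x\Pr[E_x\ne F_x]=O(m\varepsilon/d^2).$$

**Proof :** Apply Lemma 2.2 to each of the given measurements, and dilate all measurements involved. Denote the resulting projections by $E_x^{a,g}$ and $\widehat E_x^{a,g}$. Within this proof, $E_x^a$ and $\widehat E_x^a$ denote their sums over $g$. For arbitrary signs $\sigma_{x,a}\in\{\pm1\}$, define the unitaries
$$G_{xy}=\sum_{a,g}\omega^{g_y}E_x^{a,g},\qquad V_x=\sum_a\sigma_{x,a}E_x^a,\qquad B_y=\sum_b\omega^bQ_y^b .$$
Define $\widehat G_{xy}$ and $\widehat V_x$ in the same way from $\widehat E_x$. Put $\varepsilon_y=\sum_{x:y\in Y_x}\varepsilon_{xy}$. Then
$$\|(G_{xy}-B_y)\psi\|^2=O(\varepsilon_y),\qquad\|(G_{xy}-\widehat G_{xy})\psi\|^2=O(\varepsilon_y).$$

It follows that $G_{xy}G_{x'y'}\psi$ has squared distance $O(\varepsilon_y+\varepsilon_{y'})$ from $B_{y'}B_y\psi$. In particular this holds when $x=x'$ is a test containing both coordinates, in which case the two factors commute. Hence, for all $y\in Y_x$ and $y'\in Y_{x'}$,
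$$\|[G_{xy},G_{x'y'}]\psi\|^2=O(\varepsilon_y+\varepsilon_{y'}).\tag{5}$$

If two outcomes $(a,g)$ and $(a',g')$ have $a\ne a'$, then $g$ and $g'$ differ in at least $d/2$ places, by Lemma 4.1(c). Expanding in the commuting projections $E_x^{a,g}\widehat E_x^{a',g'}$, we obtain for every vector $\phi$
$$\|(V_x-\widehat V_x)\phi\|^2\le\frac8d\sum_{y\in Y_x}\|(G_{xy}-\widehat G_{xy})\phi\|^2 .$$
Taking $\phi=\psi$ gives $\|(V_x-\widehat V_x)\psi\|^2=O(\varepsilon/d)$.

Next take $\phi=T\psi$ for a unitary $T$ of Alice. Use the identity $(S-\widehat S)T\psi=[S,T]\psi+T(S-\widehat S)\psi$ for $S=V_x$ and $S=G_{xy}$. This yields
$$\|[V_x,T]\psi\|^2=O\Big(\frac1d\Big(\varepsilon+\sum_{y\in Y_x}\|[G_{xy},T]\psi\|^2\Big)\Big).\tag{6}$$
By (5) and (6), $\|[V_x,G_{x'y'}]\psi\|^2=O((\varepsilon+m\varepsilon_{y'})/d)$. Applying (6) again, for the test $x'$ and $T=V_x$, gives
$$\|[V_{x'},V_x]\psi\|^2=O(m\varepsilon/d^2).\tag{7}$$

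Let $F$ consist of performing $\widehat E_1,\dots,\widehat E_N$ successively, and put $\widehat K_{\boldsymbol a}=\widehat E_N^{a_N}\cdots\widehat E_1^{a_1}$. Fix $x$. Let $K_{\boldsymbol a}$ be the product of Alice's projections in an order with $E_x^{a_x}$ leftmost, and let $V$ be the product of her unitaries $V_1,\dots,V_N$ in the same order.

Moving factors to Alice one at a time turns $\widehat V_N\cdots\widehat V_1\psi$ into $V_1\cdots V_N\psi$. Two adjacent factors can then be exchanged by moving the factors on their right to Bob, applying (7), and moving them back. Only $O(1)$ steps are needed to reach $V\psi$, so
$$\|(\widehat V_N\cdots\widehat V_1-V)\psi\|^2=O(m\varepsilon/d^2).$$
The average of the left side over independent uniform signs is $\sum_{\boldsymbol a}\|(\widehat K_{\boldsymbol a}-K_{\boldsymbol a})\psi\|^2$. Since $(I-E_x^{a_x})K_{\boldsymbol a}=0$, this sum is at least $\Pr[E_x\ne F_x]$. Finally, compress $F$ to the original space. ■

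For a tuple $\boldsymbol a=(a_x)\in\prod_x\mathcal A_x$, a coordinate $y\in Y^c$ and $b\in\mathbb F$, put
$$\kappa_y(\boldsymbol a,b)=\sum_{x:y\in Y_x}[b-a_{xy}].$$
Let $r_y(\boldsymbol a)$ be a minimizing value of $b$, and let
$$\kappa(\boldsymbol a)=\min\Big\{5,\ \sum_y\kappa_y(\boldsymbol a,r_y(\boldsymbol a))\Big\}.$$
If $b\ne r_y(\boldsymbol a)$, then every test containing $y$ disagrees with $b$ or with $r_y(\boldsymbol a)$. Hence
$$\kappa_y(\boldsymbol a,b)\ge500\qquad(b\ne r_y(\boldsymbol a)).\tag{8}$$

Let Alice perform all $E_x$ $(x\in X_c)$ successively in a fixed order. Denote the values of $r$ and $\kappa$ at the outcome by $r^c$ and $\kappa^c$.

**Lemma 4.4** *If $n$ is sufficiently large in terms of $\Sigma$, every strategy satisfies*
$$L_c\ge\mathbb E\,\kappa^c+239\sum_{y\in I_c}\Pr[r_y^c\ne Q_y].$$

**Proof :** For each $\boldsymbol a$, choose integers $0\le j_{xy}(\boldsymbol a)\le[r_y(\boldsymbol a)-a_{xy}]$ with total $\kappa(\boldsymbol a)$. Call $y$ *marked* for $\boldsymbol a$ if $y\in I_c$ or some $j_{xy}(\boldsymbol a)$ is positive. At most $|I_c|+5$ coordinates are marked.

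Let $K_{\boldsymbol a}$ be the product of projections for the fixed order. Let $K_{\boldsymbol a}^x$ be the product for an order in which $E_x$ is performed first. Put
$$\nu_{xy}(\boldsymbol a,b)=\|Q_y^bK_{\boldsymbol a}^x\psi\|^2,\qquad\mu_y(\boldsymbol a,b)=\|Q_y^bK_{\boldsymbol a}\psi\|^2 .$$
Since $E_x$ comes first,
$$L_c=\sum_x\sum_{y\in Y_x}\sum_{\boldsymbol a,b}[b-a_{xy}]\,\nu_{xy}(\boldsymbol a,b).\tag{9}$$

From the outcome of the order beginning with $x$, define $g\in\mathbb F^{Y_x}$ by $g_y=r_y(\boldsymbol a)$ for marked $y$, and $g_y=a_{xy}$ otherwise. The pairs $(a_x,g)$ satisfy the hypothesis of Lemma 4.3. With $\varepsilon$ as defined there, we obtain a measurement $F$ with
$$f:=\sum_x\Pr[E_x\ne F_x]=O(n^{-1/3}\varepsilon).$$
By Lemma 2.3,
$$\sum_{\boldsymbol a}\|(K_{\boldsymbol a}^x-K_{\boldsymbol a})\psi\|^2=O(f),\qquad\sum_{\boldsymbol a}\Big|\|K_{\boldsymbol a}^x\psi\|^2-\|K_{\boldsymbol a}\psi\|^2\Big|=O(f).\tag{10}$$
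The second estimate holds because both distributions are within $O(f)$ of the distribution of $F$.

The first estimate lets us use $\frac12\mu_y\le\nu_{xy}\le2\mu_y$ in sums over marked coordinates, at a total error $O(f)$. Indeed, each of these inequalities fails by at most $2\|Q_y^b(K_{\boldsymbol a}^x-K_{\boldsymbol a})\psi\|^2$, and each $\boldsymbol a$ has $O(1)$ marked coordinates.

Let $\varepsilon_0$ be the part of $\varepsilon$ arising from unmarked coordinates, and let
$$\delta_0=\sum_{\boldsymbol a}\ \sum_{y\text{ marked}}\ \sum_{b\ne r_y(\boldsymbol a)}\mu_y(\boldsymbol a,b).$$
Then $\varepsilon\le\varepsilon_0+2N\delta_0+O(f)$. We split (9) into three parts.

- The terms with $y$ unmarked contribute at least $\varepsilon_0$.
- The terms with $y$ marked and $b\ne r_y(\boldsymbol a)$ contribute at least $250\delta_0-O(f)$, by (8).
- By (10), the terms with $y$ marked and $b=r_y(\boldsymbol a)$ contribute at least
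$$\sum_{\boldsymbol a,x,y}j_{xy}(\boldsymbol a)\Big(\|K_{\boldsymbol a}^x\psi\|^2-\sum_{b\ne r_y(\boldsymbol a)}\nu_{xy}(\boldsymbol a,b)\Big)\ge\mathbb E\,\kappa^c-10\delta_0-O(f).$$

Therefore
$$L_c\ge\mathbb E\,\kappa^c+239\delta_0+\frac{\varepsilon}{2N}-O(n^{-1/3}\varepsilon).$$
For large $n$ the last two terms have a nonnegative sum. Every $y\in I_c$ is always marked, so the assertion follows. ■

We now fix $n$ large enough for Lemmas 4.1, 4.3 and 4.4 in all gadgets. Such an $n$ is computable, and the matrices can be found by exhaustive search.

### 4.3 Proof of Theorem 3.1 (i) and (ii)

**Proof of (i) :** Let $z^c=z(r^c)\in\mathbb F^{S_c}$ and $\delta=\sum_c\sum_{y\in I_c}\Pr[r_y^c\ne Q_y]$. By the first equation of (4), we have $\kappa^c\ge[q_c(z^c)]$.

For $c\ne c_0$, let Bob measure the seven shares of $w_c$ successively and add the results. Lemma 2.3(a) compares his outcome with both $z^c_{w_c}$ and $z^{c_0}_{w_c}$. Summing over $c$, we get
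$$\sum_{c\ne c_0}\big|\,\mathbb E[q_c(z^c)]-\mathbb E[q_c(z^{c_0})]\,\big|\le4\cdot49\,\delta=196\,\delta .$$
Together with Lemma 4.4, this gives
$$L-4\ \ge\ 43\,\delta+\sum_c\mathbb E\big(\kappa^c-[q_c(z^c)]\big)+\mathbb E\Big(\sum_c[q_c(z^{c_0})]-4\Big).\tag{11}$$
By (2), all terms on the right are nonnegative. Hence $L\ge4$ on $\mathcal C_{\rm qc}$.

For the second assertion, let Alice's answer be uniform among the elements of $\mathcal A_x$ with one fixed label. Let Bob's answer be $a_y$ if $y\in Y_x$, and independent and uniform otherwise. By (W), every $a_y$ is uniform. So this distribution lies in $\mathcal C_{\rm ns}$, and it has $L=0$. ■

**Proof of (ii) :** Consider a strategy with $L=4+\gamma$, where $\gamma\ge0$ is small. We extract an almost perfect strategy for $\Sigma$.

Let Bob first measure all shares of the control variables in a fixed order, obtaining values $\zeta^\circ$ of these variables. Given a gadget $c$, he can continue with the other shares in $I_c$, obtaining $\zeta^c\in\mathbb F^{S_c}$. By (11) and Lemma 2.3(a), $\Pr[z^c\ne\zeta^c]=O(\gamma)$. In particular, $z^c$ agrees with $\zeta^\circ$ on the control variables, except with probability $O(\gamma)$.

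For $v\in S_c\cap S_{c'}$, apply (1) with Bob's measurement of the seven shares of $v$ as the intermediate measurement $Q$. This gives
$$\Pr[z_v^c\ne\zeta_v^{c'}]=O(\gamma).\tag{12}$$

By (11), $\kappa^c=[q_c(z^c)]$ except with probability at most $\gamma$. If $\kappa^c=0$, all errors with respect to $r^c$ vanish, and (4) gives $z^c|_{T_c}\in R_c$. Thus, except with probability $O(\gamma)$, each of $z^c$ and $\zeta^c$ satisfies $R_c$ whenever it gives $c$ charge zero.

Again by (11), $\sum_c[q_c(\zeta^\circ)]=4$ except with probability $O(\gamma)$. In that event, all gadgets of at least one of the five groups have charge zero. Outside a further event of probability $O(\gamma)$, the guard of this group is satisfied, so one of its copies has all switches zero. Consequently, for one fixed copy, the event
$$\Omega=\{\zeta^\circ\text{ makes all charges and switches of this copy zero}\}$$
has probability at least $1/40$.

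Bob's measurement of $\zeta^\circ$ does not depend on any question. So we may take the state conditioned on $\Omega$ as a new initial state, with the measured shares stored in a finite register of Bob. Asked constraints of $\Sigma$, the parties use the corresponding gadgets $c,c'$ of the fixed copy. Alice measures $z^c$, and Bob completes the measurement of $\zeta^{c'}$. Each reports the values of the variables of the constraint, replacing a forbidden assignment by a fixed allowed one.

A replacement occurs with probability $O(\gamma)$. By (12), the answers are inconsistent with probability $O(\gamma)$.

This construction preserves finite-dimensional tensor product strategies, and also deterministic ones. Suppose that $L=4$ at some point of $\mathcal C_t$. For $t=\mathrm q$ or $\mathrm{qc}$, we obtain a perfect correlation by taking $\gamma=0$. For $t=\mathrm{loc}$, we do the same at a vertex with $L=4$. For $t=\mathrm{qa}$, we let $\gamma\to0$ along finite-dimensional strategies and use compactness. In every case $\Sigma$ is $t$-feasible. ■

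### 4.4 Proof of Theorem 3.1 (iii)

Assume that $\Sigma$ has a perfect correlation in the model $t$. Put $\Phi=\{P\in\mathcal C_t\mid L(P)=4\}$. We first construct points of $\Phi$.

A *state* of a test $x$ is a pair $(\ell,e)\in R_x\times\mathbb F^{Y_x}$. Its *weight* is $|e|$, and its *type* is $\ell+U_xe$. By Lemma 4.1(b), every test has states of all types in each weight $1,\dots,4$.

A *plan* for a gadget $c$ consists of:

- values of all control variables, with $q_c=4$ and all other charges zero;
- a set of *frozen* copies, together with values of their variables.

If $c$ is not a guard, its copy must be frozen. The guards and the gadgets of frozen copies are called *fixed*. We require the relation of every fixed gadget other than $c$ to be satisfied. Let $z$ denote the values chosen by the plan.

**Lemma 4.5** *Take a plan for $c$, and states $(\ell_x,e_x)$ $(x\in X_c)$ of total weight $4$ and total type $z|_{T_c}$. Put $e_x=0$ for $x\notin X_c$. Then some $P\in\Phi$ has the following properties.*

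(a) *For $y\in Y_x$, the answers satisfy $b-a_y=e_{xy}$ with probability one.*

(b) *The label at $x\in X_c$ is $\ell_x$. The distribution of the label at $x\notin X_c$ depends only on the plan.*

(c) *On each coordinate of a fixed gadget, Bob's answer is a constant $\beta_y$.*

**Proof :** Represent a value $z_v$ by the shares $(z_v,0,\dots,0)$. For $c$, use Lemma 4.2 to choose private coordinates realizing the given states. For every other gadget, and every assignment that is compatible with the plan and satisfies its relation, use Lemma 4.2 to choose private coordinates with zero errors.

Associate with each question a gadget containing it. If this gadget is fixed, the party reads its variables from the plan. Otherwise, the party obtains the missing values by submitting the gadget's constraint to the perfect correlation for $\Sigma$. In either case the party answers according to the configuration just chosen.

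Each party uses the perfect correlation at most once, so $P\in\mathcal C_t$. Perfection gives (a), and hence $L(P)=4$. Properties (b) and (c) hold by construction. ■

We next decompose linear functions into Fourier components. Put $W=\sum_xW_x$. Let $\mathcal T_x$ be the set of vectors in $\mathbb F^Y$ with at most one nonzero entry outside $Y_x$.

**Lemma 4.6** *Every coset of $W$ contains a vector $\chi$ such that $(\chi+W)\cap\mathcal T_x\subseteq\chi+W_x$ for all tests $x$.*

**Proof :** Let $\xi\in\mathcal T_x$ and $\xi'\in\mathcal T_{x'}$ lie in the coset, where possibly $x=x'$. Write $\xi-\xi'$ as a combination of the spanning vectors of all the tests. It has at most two nonzero entries outside $Y_x\cup Y_{x'}$.

Apply Lemma 4.1(d) in each gadget $c$, with $Z=X_c\cap\{x,x'\}$. Together with (3) and Lemma 4.1(a), this gives
$$\xi-\xi'\in W_x+W_{x'}+\sum_v\pi_vs_v$$
for some $\pi_v\in\mathbb F$. Two tests contain at most four shares, so every $s_v$ has at least three nonzero entries outside $Y_x\cup Y_{x'}$. Hence all $\pi_v$ vanish, and $\xi-\xi'\in W_x+W_{x'}$.

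For each $x$ such that $\mathcal T_x$ meets the coset, choose $\xi_x$ in the intersection. It is unique modulo $W_x$. If there are fewer than two such tests, we are done. Otherwise, by (W), we can write uniquely
$$\xi_x-\xi_{x'}=\lambda_{xx'}-\lambda_{x'x},\qquad\lambda_{xx'}\in W_x,\ \ \lambda_{x'x}\in W_{x'}.$$
Summing around three tests and using (W) shows that $\lambda_{xx'}$ does not depend on $x'$. Thus $\chi=\xi_x-\lambda_{xx'}$ is the same for all $x$. ■

Let $\Lambda$ be a complex linear function of $P$ which vanishes on $\Phi$. Constants are linear functions by normalization. We shall show that $\Lambda$ agrees with a multiple of $L-4$ on all deterministic correlations.

Expand $\Lambda$ as a linear combination of expectations of terms $\omega^{\phi\cdot a+jb}$ at question pairs $(x,y)$, where $\phi\in\mathbb F^{Y_x}$ and $j\in\mathbb F$. Let $\eta$ be $j$ times the unit vector at $y$, so that $\phi+\eta\in\mathcal T_x$. Group the terms according to the coset of $\phi+\eta$ modulo $W$. This gives $\Lambda=\sum_\chi\Lambda_\chi$, with representatives $\chi$ from Lemma 4.6.

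Adding a vector $u\in W^\perp$ to all answers preserves the answer sets, $L$ and $\mathcal C_t$. Hence it preserves $\Phi$. It multiplies $\Lambda_\chi$ by $\omega^{\chi\cdot u}$. Different cosets give different characters of $W^\perp$, so every $\Lambda_\chi$ vanishes on $\Phi$.

Fix a component $\Lambda_\chi$ containing at least one term. In a term at the test $x$ we have $\phi+\eta=\chi+\lambda$ with $\lambda\in W_x$. At deterministic answers $(a_x)$ and $\beta$, its exponent is
$$\phi\cdot a_x+\eta\cdot\beta=\chi\cdot\beta-\chi\cdot e_x+\eta\cdot e_x+\lambda\cdot a_x .$$
The last summand depends only on the label $\ell_x$. Therefore, on deterministic correlations,
$$\Lambda_\chi=\omega^{\chi\cdot\beta}\sum_xh_x(\ell_x,e_x),\qquad h_x(\ell,e)=\omega^{-\chi\cdot e}g_x(\ell,e),\tag{13}$$
where each $g_x$ has one of two forms.

(G1) If $\operatorname{supp}\chi\not\subseteq Y_x$, then $g_x(\ell,e)$ does not depend on $e$.

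(G2) If $\operatorname{supp}\chi\subseteq Y_x$, then $g_x(\ell,e)=\sum_{y\in Y_x}g_{xy}(\ell,e_y)$ for some functions $g_{xy}$.

Now consider a correlation from Lemma 4.5, for a plan whose fixed gadgets cover $\operatorname{supp}\chi$. By parts (a) and (c) of that lemma, the same calculation applies term by term, and $\omega^{\chi\cdot\beta}$ is a nonzero constant. Since $\Lambda_\chi$ vanishes on $\Phi$,
$$\sum_{x\in X_c}h_x(\ell_x,e_x)+\sum_{x\notin X_c}\mathbb E\,h_x(\ell_x,0)=0.\tag{14}$$

**Claim 4.7** *There are constants $\alpha$ and $k_x$, with $\sum_xk_x=-4\alpha$, such that*
$$h_x(\ell,e)=k_x+\alpha|e|\tag{15}$$
*for every test $x$ and every state of weight at most $3$.*

**Proof :** The vector $\chi$ belongs to some $\mathcal T_x$, so two gadgets cover its support. Given a gadget $c$, freeze the at most three copies containing $c$ and these two gadgets. Set the switches of these copies to $1$ and all other switches to $0$. Choose the variables $w_{c'}$ so that $q_c=4$ and the other charges vanish. Each group has four copies, so all guards are satisfied, and we have a plan for $c$.

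By (14), $\sum_{x\in X_c}h_x$ takes the same value on all tuples of states with total weight $4$ and the prescribed total type. In the following comparisons, tests that are not mentioned are kept in fixed states of weight zero.

A state of weight at most $3$ can be completed to such a tuple by one other test. So its value depends only on its weight $j$ and its type $\sigma$. Write this value as $\bar h_x(j,\sigma)$.

Let $j\in\{1,2\}$, and take three tests with weights $j,1,3-j$. The first two types are arbitrary, because the third can be adjusted. Adding $u$ to the first type and subtracting it from the second shows that $\bar h_x(j,\sigma+u)-\bar h_x(j,\sigma)$ is independent of $\sigma$. Since $5u=0$, this difference is zero. Hence the value does not depend on the type in weights $1$ and $2$.

A state of weight $0$ can be completed by two states of weight $2$, and a state of weight $3$ by one of weight $1$. So the value does not depend on the type in these weights either. Write it as $\bar h_x(j)$.

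For $j\in\{0,1,2\}$, compare the weights $(j+1,0,3-j)$ and $(j,1,3-j)$ on three tests $x,x',x''$. This gives
$$\bar h_x(j+1)-\bar h_x(j)=\bar h_{x'}(1)-\bar h_{x'}(0).$$
Thus (15) holds within each gadget $c$, with some slope $\alpha_c$. Substituting into (14) a tuple with two states of weight $2$ gives $\sum_{x\in X}k_x+4\alpha_c=0$. Hence all the slopes are equal. ■

**Claim 4.8** *Equation* (15) *holds for states of every weight. If $\chi\ne0$, then $\alpha=0$.*

**Proof :** Suppose first that $x$ is in case (G1). Taking $e=0$ shows that $h_x(\ell,e)=k_x\omega^{-\chi\cdot e}$. For $y\in Y_x$, put $\vartheta=\omega^{-\chi_y}$. Claim 4.7 gives $k_x\vartheta^j=k_x+\alpha j$ for $j=0,1,2$. Hence $k_x(\vartheta-1)^2=0$, and so $\alpha=k_x(\vartheta-1)=0$. This holds for every $y\in Y_x$, so $h_x$ is identically $k_x$. If $\chi\ne0$, some test is in case (G1), and the second assertion follows.

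Suppose now that $x\in X_c$ is in case (G2). We first prove (15) when $e$ is $4$ times a unit vector. Put the other tests of $c$ in states of weight zero, and give the variables $T_c$ the resulting total type. These values extend to a plan for $c$ as follows.

- If $c$ is a guard, freeze no copy, and set the switches of the other groups to $0$.
- Otherwise, freeze the copy of $c$, set its other switches to $1$, and set the switches of all other copies to $0$.

In both cases choose the variables $w_{c'}$ as in Claim 4.7. The gadget $c$ is fixed and covers $\operatorname{supp}\chi$, so (14) applies. By Claim 4.7 it gives $h_x(\ell,e)=k_x+4\alpha$.

Thus (15) holds whenever $e$ has at most one nonzero entry. By (G2), these values determine $g_x$. If $\chi=0$, we conclude that $g_x=k_x+\alpha|e|$ everywhere. If $\chi\ne0$ and $k_x=0$, we conclude that $g_x=0$.

Finally, let $\chi\ne0$ and $k_x\ne0$. Apply Claim 4.7 and (G2) to the sum of the unit vectors at distinct $y,y'\in Y_x$. This gives $(\omega^{\chi_y}-1)(\omega^{\chi_{y'}}-1)=0$, so $\chi$ has only one nonzero entry. The function $k_x\omega^{\chi\cdot e}$ then has the form (G2), and it must equal $g_x$. Hence $h_x=k_x$. ■

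By (13) and the two claims, on all deterministic correlations we have $\Lambda_\chi=0$ for $\chi\ne0$, and $\Lambda_0=\alpha(L-4)$. The deterministic correlations span the affine hull of $\mathcal C_t$. So every affine function on this hull that vanishes on $\Phi$ is a multiple of $L-4$.

The set $\Phi$ is nonempty by Lemma 4.5, and $L$ is not constant on the hull by part (i). Therefore $\dim\Phi=\dim\mathcal C_t-1$. This completes the proof of Theorem 3.1. ■

## 5 Conclusions

The quantum correlation sets lie between a face of $\mathrm{STAB}(G)$ and a face of $\mathrm{TH}(G)$. Like the theta body, the closed quantum sets have no fractional vertices. Unlike it, they have facets that can express the feasibility of any 0-1 constraint system. The description of facets in [7, 10] therefore has no decidable counterpart for $\mathcal C_{\rm q}$ or $\mathcal C_{\rm qa}$.

Our scenarios are very large and depend on $\Sigma$, and Alice's answer sets are exponential in the block length. We do not know the smallest scenario in which the quantum set has a facet without classical points. Our facets also have rational normals, and we do not know whether a quantum facet can fail to have one.

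## References

[1] A. Acín, T. Fritz, A. Leverrier and A. B. Sainz, *A combinatorial approach to nonlocality and contextuality*, Comm. Math. Phys., 334 (2015), pp. 533–628.

[2] M. L. Almeida, J.-D. Bancal, N. Brunner, A. Acín, N. Gisin and S. Pironio, *Guess your neighbor's input: a multipartite nonlocal game with no quantum advantage*, Phys. Rev. Lett., 104 (2010), 230404.

[3] H. Barnum and E. Knill, *Reversing quantum dynamics with near-optimal quantum and classical fidelity*, J. Math. Phys., 43 (2002), pp. 2097–2106.

[4] J. Barrett, A. Kent and S. Pironio, *Maximally nonlocal and monogamous quantum correlations*, Phys. Rev. Lett., 97 (2006), 170409.

[5] A. Cabello, S. Severini and A. Winter, *Graph-theoretic approach to quantum correlations*, Phys. Rev. Lett., 112 (2014), 040401.

[6] L. Escolà-Farràs, J. Calsamiglia and A. Winter, *All tight correlation Bell inequalities have quantum violations*, arXiv:1908.06669, 2019.

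[7] T. Fujie and A. Tamura, *A semidefinite programming relaxation for the generalized stable set problem*, RIMS Preprint No. 1297, Kyoto University, 2000.

[8] R. Gill, *Bell inequalities holding for all quantum states*, Open Quantum Problems, Problem 26.B, 2005.

[9] K. T. Goh, J. Kaniewski, E. Wolfe, T. Vértesi, X. Wu, Y. Cai, Y.-C. Liang and V. Scarani, *Geometry of the set of quantum correlations*, Phys. Rev. A, 97 (2018), 022104.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Relaxations of vertex packing*, J. Combin. Theory Ser. B, 40 (1986), pp. 330–343.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, *MIP\*=RE*, arXiv:2001.04383, 2020.

[12] S.-J. Kim, V. Paulsen and C. Schafhauser, *A synchronous game for binary constraint systems*, J. Math. Phys., 59 (2018), 032201.

[13] M.-E. Liu, A. Zingarofalo, V. Barizien and J.-D. Bancal, *All Bell inequalities with a quantum advantage in the minimal scenario are self-testing*, arXiv:2611.06997, 2026.

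[14] N. D. Mermin, *Simple unified form for the major no-hidden-variables theorems*, Phys. Rev. Lett., 65 (1990), pp. 3373–3376.

[15] C. Paddock and W. Slofstra, *Satisfiability problems and algebras of boolean constraint system games*, arXiv:2310.07901, 2023.

[16] S. Pironio, *Lifting Bell inequalities*, J. Math. Phys., 46 (2005), 062112.

[17] R. Ramanathan, *All two-party facet Bell inequalities are violated by almost quantum correlations*, arXiv:2004.07673, 2020.

[18] M. de la Salle, *Spectral gap and stability for groups and non-local games*, arXiv:2204.07084, 2022.

[19] W. Slofstra, *The set of quantum correlations is not closed*, Forum Math. Pi, 7 (2019), e1.

[20] M. Takesaki, *Theory of Operator Algebras II*, Springer, 2003.
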